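# Petz Retrodiction and Quantum Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a measurement channel, the Petz recovery map is a likelihood-increasing gradient step. We ask what remains of this structure for general channels. When the evidence and the output dimension are unrestricted, the maps sending a prior to its Petz posterior are dense among all continuous maps that do not enlarge supports. The cost is governed by quantum query complexity. Suppose $N$ bits are written into the maximally mixed prior as relative perturbations of size $\delta\le1/2$, with $\delta\ln N\le1$. Then $\Theta(Q(f)/\delta)$ output qubits are necessary and sufficient for the posterior to report a Boolean function $f$ of query complexity $Q(f)$. For commuting priors and output dimension $n$, the worst-case sensitivity to the prior is $\frac1{2\pi}\ln n+\mathcal O(1)$, whereas that of the Kubo–Mori update is bounded. Finally, a qutrit example with noise-free evidence has cycles of every length.

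---

A rule of inference and a query algorithm both turn a list of numbers into a conclusion, but we expect different things of them. A posterior should respond gently and predictably to its prior. An algorithm may respond to its input in any way that its running time allows.

The Petz recovery map [1] is a leading candidate for a quantum Bayes rule [2,3]. Murk, Tan, Müller, and Šafránek [4] proved that, for measurement channels, it is a gradient of the log-likelihood and strictly increases it away from fixed points. The iteration can still stop at a nonoptimal boundary state [4,5]. For general channels, they identified the gradient with a different map, the Kubo–Mori (KM) update, and found numerically a Petz step that lowers their likelihood. This leaves open whether the Petz map ascends some other functional, and what constrains its dependence on the prior. Aw and Sidajaya [6] showed that, for channels with full-rank outputs, every posterior arises from some prior. Existing continuity estimates use evidence matched to the prior [7], or have constants polynomial in inverse eigenvalues [8].

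Quantum query complexity counts the coherent calls to an input string that are needed to evaluate a function of it. Up to a constant factor, it equals the general adversary bound [9–11], which limits how quickly the states belonging to different inputs can separate.

In this paper, we show that each output qubit of a channel gives the Petz map a fraction of a quantum query to its prior. We first identify all uniform limits of prior-to-posterior maps. We then find the sharp sensitivity to commuting changes of the prior. Our main result gives lower and upper bounds, in terms of query complexity, on the output size needed to realize a given Boolean response. These bounds match for small perturbations of the prior. We end with a qutrit example showing that no change of likelihood extends the strict monotonicity of the Petz map to all channels.

*Mathematical preliminaries.* Let $\mathcal E$ be a channel with input dimension $d$ and output dimension $n$. Let $\sigma$ be a prior with $Y:=\mathcal E(\sigma)>0$. As in Ref. [4], the evidence $X$ is any state on the output space; it need not lie in the image of $\mathcal E$. The Petz map and the KM update are

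$$\mathcal R_{\sigma,\mathcal E}(X)=\sqrt\sigma\,\mathcal E^\dagger\big[Y^{-1/2}XY^{-1/2}\big]\sqrt\sigma,\tag{1}$$

$$\mathcal R^{\rm KM}_{\sigma,\mathcal E}(X)=\sqrt\sigma\,\mathcal E^\dagger\Big[\int_0^\infty (Y+u)^{-1}X(Y+u)^{-1}du\Big]\sqrt\sigma.\tag{2}$$

They coincide for measurement channels, and neither changes when $\sigma$ is rescaled.

Equation (1) also makes sense for a completely positive (CP) map $\Phi$ that does not preserve the trace. For $0<c<1/\|\Phi^\dagger(I)\|$, the channel

$$\mathcal E(\tau)=c\,\Phi(\tau)\oplus\big(\operatorname{Tr}\tau-c\operatorname{Tr}\Phi(\tau)\big)\tag{3}$$

satisfies $\mathcal R_{\sigma,\mathcal E}(X\oplus0)=\mathcal R_{\sigma,\Phi}(X)$. Trace preservation thus costs one extra output dimension. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\mathsf x,\mathsf y,\mathsf z$ for the Pauli matrices.

*Universality.* Fix the channel and the evidence, and let the prior vary over the set $\mathcal S$ of states on $\mathbb C^d$. By Eq. (1), a direction excluded by the prior remains excluded. Apart from continuity, this is the only constraint that survives uniform limits.

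**Theorem 1 (Closure of the Petz updates).** *Consider the maps $\sigma\mapsto\mathcal R_{\sigma,\mathcal E}(X)$, where $\mathcal E$ has any finite output dimension and $\mathcal E(\sigma)>0$ on $\mathcal S$. A map $F:\mathcal S\to\mathcal S$ is a uniform limit of such maps iff it is continuous and*

$$\operatorname{supp}F(\sigma)\subseteq\operatorname{supp}\sigma\qquad\text{for all }\sigma\in\mathcal S .$$

*The approximating channels can be chosen injective, with full-rank evidence.*

The approximation uses one undamped update on the original input space and holds up to the boundary. The map $F$ need not be invertible or close to the identity. The End Matter develops the two main tools, and the Supplementary Material (SM) proves the theorems.

*Sensitivity to the prior.* A steep response requires a large output. For commuting full-rank priors, let

$$\theta(\sigma,\sigma'):=\ln\lambda_{\max}(\sigma'\sigma^{-1})-\ln\lambda_{\min}(\sigma'\sigma^{-1})$$

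be the largest change in log-odds between them. Let $\Lambda_n$ be the least constant for which

$$\tfrac12\|\mathcal R_{\sigma,\mathcal E}(X)-\mathcal R_{\sigma',\mathcal E}(X)\|_1\le\Lambda_n\,\theta(\sigma,\sigma')\tag{4}$$

holds for all such pairs, all evidence, and all channels with output dimension at most $n$.

**Theorem 2 (Sharp sensitivity).** *We have*

$$\Lambda_n=\frac{\ln n}{2\pi}+\mathcal O(1),$$

*and the lower bound already holds when the input is a classical bit. The KM update satisfies Eq. (4) with the constant $3/4$ in every dimension.*

The slope in our construction can have either sign. Raising the prior weight of a hypothesis can therefore sharply lower its Petz posterior. The logarithm comes from triangular truncation, whose norm and whose role in matrix perturbation theory are classical [12–14].

*The Petz map as a query algorithm.* Theorem 2 compares two priors at a time. Prescribing the response to many priors at once can be much more expensive. Let $d=2N+2$, with basis $|0\rangle,|1\rangle$ and $|i,\pm\rangle$ for $1\le i\le N$. For $0<\delta\le1/2$, encode $z\in\{\pm1\}^N$ as

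$$\sigma_z=\frac1d\Big[I+\delta\sum_{i=1}^N z_i\big(|i,+\rangle\langle i,+|-|i,-\rangle\langle i,-|\big)\Big].\tag{5}$$

Let $f$ be a nonconstant $\{0,1\}$-valued function on a subset of $\{\pm1\}^N$. We say that $(\mathcal E,X)$ *retrodicts* $f$ if

$$\langle f(z)|\,\mathcal R_{\sigma_z,\mathcal E}(X)\,|f(z)\rangle\ge 2/3$$

for all $z$ in its domain. The two answer states have the same prior weight for every $z$, so the posterior must extract the answer from the other weights.

Let $q(f,\delta)$ be the least value of $\log_2n$ among pairs that retrodict $f$. Let $Q(f)$ be the quantum query complexity of $f$ with error $1/3$.

**Theorem 3 (Output qubits and quantum queries).** *There are universal constants $c,C>0$ such that*

$$c\,\frac{Q(f)}{\delta}\le q(f,\delta)\le C\,Q(f)\Big(\frac1\delta+\ln N\Big).\tag{6}$$

*In particular, $q(f,\delta)=\Theta(Q(f)/\delta)$ whenever $\delta\ln N\le1$. The lower bound holds for all channels, and the upper bound is achieved by classical-to-quantum channels.*

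In the matching range, the OR of $N$ bits takes $\Theta(\sqrt N/\delta)$ output qubits and their parity takes $\Theta(N/\delta)$ [15,16]. Pairwise comparison through Theorem 2 gives only $\Omega(1/\delta)$ for either function. For classical-to-quantum channels and diagonal priors, the Petz map is the pretty good measurement [17]. Hence the dependence of that measurement on its prior probabilities already exhibits Grover's speedup. By contrast, Theorem 2 shows that for $\delta\le1/10$ neither the KM update nor the Petz map of a measurement retrodicts any nonconstant function, whatever the output size.

*Failure of monotonicity.* Large outputs are not needed to destroy the ascent property. It is enough to keep the post-measurement state of a two-outcome projective measurement.

**Theorem 4 (Cycles with noise-free evidence).** *Let $P$ be a rank-two projector on $\mathbb C^3$, and let $\mathcal E(\tau)=P\tau P+P^\perp\tau P^\perp$. Let $\rho$ be a state with support $P$ whose two nonzero eigenvalues have ratio at least $194$, and put $X=\mathcal E(\rho)$. Then $\sigma\mapsto\mathcal R_{\sigma,\mathcal E}(X)$ has cycles of every length. They consist of rank-two states, and each is entered in one step from a full-rank prior.*

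No real function increases strictly at every step of a cycle. Thus Theorem 4 of Ref. [4], with its equality condition, fails for this channel under every definition of likelihood.

*Discussion and conclusions.* The Petz map of a measurement is a stable likelihood step. For general channels and evidence, it can evaluate quantum query algorithms on its prior, and Eq. (6) shows that its power on the priors (5) is essentially no greater. The KM correction of Ref. [4] therefore has a second justification besides being a gradient: it makes the response to commuting changes of the prior stable in every dimension. Our arguments do not use the monotonicity of the KM update conjectured there.

The strong effects require very ill-conditioned predictions. If $\kappa_*$ is the condition number of $\mathcal E(I/d)$, our proof also gives $\ln(2+\ln\kappa_*)=\Omega(Q(f)/\delta)$. Theorem 3 therefore describes the inference rule and does not offer a practical way to compute. It remains open whether the term $\ln N$ in Eq. (6) is needed at fixed $\delta$.

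## End Matter

*Overlap of two Petz isometries.* Arranging the Kraus operators in a row gives $\mathcal E(\tau)=K(\tau\otimes I)K^\dagger$. With $S=\sqrt\sigma\otimes I$, set

$$Y=KS^2K^\dagger,\qquad W=SK^\dagger Y^{-1/2}.\tag{7}$$

Then $W$ is an isometry, and $\mathcal R_{\sigma,\mathcal E}(X)$ is the partial trace of $WXW^\dagger$ over the Kraus index. What follows holds for any $K$ with $n$ independent rows and any $S,S'>0$. Write the spectral decompositions as $\sqrt Y=\sum_jh_jE_j$ and $\sqrt{Y'}=\sum_kh'_kE'_k$.

**Lemma 5.** *The two isometries satisfy*

$$I-W^\dagger W'=\sum_{j,k}E_jW^\dagger\Big[\frac{h'_k}{h_j+h'_k}(SS'^{-1}-I)+\frac{h_j}{h_j+h'_k}(S^{-1}S'-I)\Big]W'E'_k.\tag{8}$$

*Proof.* Equation (7) gives

$$W^\dagger SS'^{-1}W'=Y^{1/2}Y'^{-1/2},\qquad W^\dagger S^{-1}S'W'=Y^{-1/2}Y'^{1/2}.$$

These two terms contribute $\sum_{j,k}E_jE'_k=I$ to the right-hand side. The terms with $-I$ contribute $-W^\dagger W'$. ∎

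For a finite kernel $M$, let $\gamma_2(M)$ be the least $\gamma$ such that $M_{jk}=\langle\xi_j,\xi'_k\rangle$ with $\|\xi_j\|^2,\|\xi'_k\|^2\le\gamma$. This is a norm, and it is submultiplicative under the entrywise product $\circ$. With $\Xi=\sum_jE_j\otimes|\xi_j\rangle$ and $\Xi'$ defined likewise,

$$\sum_{j,k}M_{jk}E_jAE'_k=\Xi^\dagger(A\otimes I)\,\Xi',\qquad\|\Xi\|^2,\|\Xi'\|^2\le\gamma_2(M).\tag{9}$$

In particular, $\|M\circ A\|\le\gamma_2(M)\|A\|$. The kernels in Eq. (8) are $\frac12\big[1\mp\tanh\frac{a-a'}2\big]$, where $a=\ln h_j$ and $a'=\ln h'_k$. We need the following form of the classical estimates [12–14], which counts scales and so applies to many spectra at once.

**Lemma 6.** *Suppose a finite set of reals meets at most $m$ of the intervals $[r,r+1)$, $r\in\mathbb Z$. On this set,*

$$\gamma_2\Big(\tanh\frac{a-a'}2\Big)\le\mu_m:=\frac2\pi\ln m+C_0,$$

*where $C_0$ is universal.*

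*Proof.* The $m\times m$ matrix $J_{jk}=\operatorname{sgn}(k-j)$ has eigenvectors $(\omega^k/\sqrt m)_k$ with $\omega^m=-1$, and eigenvalues $(1+\omega)/(1-\omega)$. All eigenvector entries have the same modulus, so

$$\gamma_2(J)\le\frac{\|J\|_1}m=\frac1m\sum_{l=1}^m\Big|\cot\frac{(2l-1)\pi}{2m}\Big|=\frac2\pi\ln m+\mathcal O(1).\tag{10}$$

Repeating rows and columns gives the same bound for $\operatorname{sgn}(\lfloor a\rfloor-\lfloor a'\rfloor)$.

Write $a=\lfloor a\rfloor+\frac12+u$ with $|u|\le\frac12$. The difference of the two kernels is

$$\sum_{r\in\mathbb Z}\mathbf 1\big[\lfloor a\rfloor-\lfloor a'\rfloor=r\big]\Big(\tanh\frac{r+u-u'}2-\operatorname{sgn}r\Big).$$

Each indicator has $\gamma_2\le1$. For $|r|\le1$, we have $\gamma_2((r+u-u')/2)\le1$, so the Taylor series of $\tanh$ bounds the term by $1+\tan1$. For $|r|\ge2$, use oddness and $\tanh(y/2)-1=2\sum_{j\ge1}(-1)^je^{-jy}$ for $y>0$. This bounds the term by $2\sum_{j\ge1}e^{-j(|r|-1)}$, which is summable in $r$. ∎

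Let $\Delta=\max\{\|SS'^{-1}-I\|,\|S^{-1}S'-I\|\}$. The two lemmas give $\|I-W^\dagger W'\|\le(1+\mu_{2n})\Delta$. The range of $SS'^{-1}W'$ lies in that of $W$, so $\|(I-WW^\dagger)W'\|\le\Delta$. Hence

$$\|W-W'\|\le(2+\mu_{2n})\,\Delta.\tag{11}$$

*Graded outputs.* For $G>0$ on $\mathbb C^m\otimes\mathbb C^k$, let $G=R^\dagger R$ be the unique factorization in which $R$ is block upper triangular with positive definite diagonal blocks. Put $D=\operatorname{diag}(1,\lambda,\dots,\lambda^{m-1})\otimes I$. Strong grading turns the square root into this Cholesky factor.

**Lemma 7.** *As $\lambda\downarrow0$, we have $D(DGD)^{-1/2}\to R^{-1}$, uniformly on compact sets of positive definite $G$.*

*Proof.* The matrix $R_\lambda=(DGD)^{1/2}D^{-1}$ satisfies $R_\lambda^\dagger R_\lambda=G$, so it is bounded. Since $R_\lambda D>0$, its diagonal blocks are positive and $(R_\lambda)_{ij}=\lambda^{i-j}[(R_\lambda)_{ji}]^\dagger$. The blocks with $i>j$ therefore tend to zero. Along any sequence with $\lambda\to0$ and $G\to G_\infty>0$, every limit point of $R_\lambda$ is the factor of $G_\infty$. ∎

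Consequently, for a CP map $\Phi$ with $G=\Phi(\sigma)$,

$$\mathcal R_{\sigma,\,D\Phi(\cdot)D}(X)\longrightarrow\sqrt\sigma\,\Phi^\dagger\big[R^{-1}X(R^{-1})^\dagger\big]\sqrt\sigma.\tag{12}$$

Now apply Eq. (11) with $K=D$, $S=G^{1/2}$, and $S'=\tilde G^{1/2}$, and let $\lambda\downarrow0$. This gives

$$\|R^{-1}-\tilde R^{-1}\|=\mathcal O\big(\|G-\tilde G\|\ln(2mk)\big).\tag{13}$$

The constant depends only on positive lower and upper bounds for $G$ and $\tilde G$. Here we used $\|\sqrt A-\sqrt B\|\le\|A-B\|/(2\sqrt c)$ for $A,B\ge cI$.

## Supplementary Material

### Proof of Theorem 2

*Upper bound.* Rescale $\sigma'$ so that $e^{-\theta/4}\le S'S^{-1}\le e^{\theta/4}$. Purifying $X$ shows that the trace distance of the posteriors is at most $\|W-W'\|$. By Eq. (11), this is at most $(2+\mu_{2n})(e^{\theta/4}-1)$. Subdividing the path $\sigma^{1-t}\sigma'^{\,t}$ into short steps gives

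$$\Lambda_n\le\frac{2+\mu_{2n}}4=\frac{\ln n}{2\pi}+\mathcal O(1).$$

*KM update.* The operators $W_u=SK^\dagger(Y+u)^{-1}$ satisfy $\int_0^\infty W_u^\dagger W_u\,du=I$ and form a Stinespring isometry for Eq. (2). The resolvent identity gives

$$W'_u-W_u=\big[S'S^{-1}-I-C_u(S'S^{-1}-S'^{-1}S)\big]W_u,$$

where $C_u=S'K^\dagger(Y'+u)^{-1}KS'$ is a contraction. The bracket has norm at most $e^{\theta/4}-1+2\sinh(\theta/4)$. The same subdivision gives the constant $3/4$.

*Lower bound.* We may assume $n\ge5$. Put $m=\lfloor(n-1)/2\rfloor$. For a Hermitian contraction $B$ on $\mathbb C^m\otimes\mathbb C^2$, consider the CP map

$$\Phi(\tau)=D\Big[\tau_{00}\frac{I+B}2+\tau_{11}\frac{I-B}2\Big]D,$$

completed to a channel by Eq. (3). At the prior $\sigma=\operatorname{diag}(e^{\theta/2},e^{-\theta/2})$, we have $\Phi(\sigma)=D(I+\theta B/2)D+\mathcal O(\theta^2)$. Differentiating the square root gives

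$$\Phi(\sigma)^{1/2}D^{-1}=I+\frac\theta4(B+\tilde B)+\mathcal O(\theta^2),\qquad\tilde B_{ij}=\frac{\lambda^i-\lambda^j}{\lambda^i+\lambda^j}B_{ij}.$$

The matrix $\tilde B$ is anti-Hermitian. For evidence $|x\rangle\langle x|$, the posterior weight $p(\theta)$ of $|0\rangle$ therefore satisfies

$$p'(0)=\big\langle x\big|\tfrac14(I-B^2)+\tfrac18[\tilde B,B]\big|x\big\rangle.\tag{14}$$

Let $v\in\mathbb C^m$ be the uniform unit vector, and let $\Pi=I-|v\rangle\langle v|$. With $J$ as in Eq. (10), put $C=\operatorname{sgn}(i\Pi J\Pi)$, so that $Cv=0$. Choose

$$B=C\otimes\mathsf x+|v\rangle\langle v|\otimes\mathsf z,\qquad x=v\otimes\chi,\qquad\mathsf y\chi=\pm\chi.$$

Then $B^2\le I$, and $B$ acts as $\mathsf z$ on $v\otimes\mathbb C^2$. As $\lambda\downarrow0$,

$$\langle v|\tilde B|v\rangle\to-\frac{\operatorname{Tr}[JC]}m\,\mathsf x=\frac{i\|\Pi J\Pi\|_1}m\,\mathsf x.$$

Thus Eq. (14) tends to $\pm\|\Pi J\Pi\|_1/(4m)$. The difference $J-\Pi J\Pi$ is a sum of two matrices of rank at most one and norm at most $m$. Equation (10) now gives $\Lambda_n\ge\frac1{2\pi}\ln n-\mathcal O(1)$. ∎

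### Unitary gates from a Toeplitz channel

The constructions for Theorems 1 and 3 use one lemma. It makes the Petz map apply a sequence of prior-dependent gates to the evidence. For $T>0$ and $|b|\le1/2$, define

$$\alpha(y)=\max\{0,\min\{1,y,T-y\}\},\qquad\phi_T(b)=\frac1\pi\int_0^T\operatorname{artanh}\big(b\,\alpha(y)\big)\,dy.$$

The function $\phi_T(b)$ is odd in $b$, continuous in $T$, and tends to zero as $T\downarrow0$. Moreover,

$$\phi_T(b)\ge\frac{(T-2)b}\pi\quad(b\ge0),\qquad\phi_T(b)=\frac{Tb}\pi+\mathcal O\big(|b|+T|b|^3\big).\tag{15}$$

**Lemma 8.** *Let $\mathcal K$ be a compact set of priors. Let $\mathcal N,\mathcal N_1^\pm,\dots,\mathcal N_L^\pm$ be CP maps with output dimension $k$. Writing $Y=\mathcal N(\sigma)$, suppose that on $\mathcal K$*

$$\kappa^{-1}I\le Y\le\kappa I,\qquad\mathcal N_l^\pm(\sigma)=\sqrt Y\,\big(I\pm H_l(\sigma)\big)\sqrt Y,\qquad\|H_l(\sigma)\|\le\tfrac12.$$

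*Put $U=e^{i\phi_T(H_L)}\cdots e^{i\phi_T(H_1)}$. For every unit vector $x$ and $0<\epsilon<1/2$, there are a channel $\mathcal E$ and evidence $X$ such that, on $\mathcal K$, we have $\mathcal E(\sigma)>0$ and*

$$\big\|\mathcal R_{\sigma,\mathcal E}(X)-\mathcal R_{\sigma,\mathcal N}\big(U|x\rangle\langle x|U^\dagger\big)\big\|_1\le\epsilon.$$

*The output dimension satisfies*

$$\ln n\le\ln k+C_\kappa L\Big[T+\ln\frac{L(2+T+\ln k)}\epsilon\Big],\tag{16}$$

*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* We place each gate on its own range of scales in the symbol of a block Toeplitz matrix. The Cholesky factor then multiplies the gates in order. The tools are outer functions and the Bernstein–Szegő approximation from the theory of matrix orthogonal polynomials [18].

All implied constants depend only on $\kappa$. Let $g\ge1$ be a parameter, fixed at the end, for which $\epsilon_1:=Le^{-g}$ is below a sufficiently small constant.

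*Step 1: The channel.* Put $\nu_l=e^{-l(T+2g)}$ for $0\le l\le L$, and

$$a_l(t)=\operatorname{sgn}(t)\,\alpha\big(\ln(\nu_{l-1}/|t|)-g\big),\qquad t\in\mathbb R.$$

The function $a_l$ is supported on $\nu_le^g\le|t|\le\nu_{l-1}e^{-g}$. On this support, let

$$\mathcal M_t=(1-|a_l(t)|)\,\mathcal N+|a_l(t)|\,\mathcal N_l^{\operatorname{sgn}t}.$$

Outside all the supports, let $\mathcal M_t=\mathcal N$. Each $\mathcal M_t$ is CP, and

$$w(t):=\mathcal M_t(\sigma)=\sqrt Y\Big(I+\sum_la_l(t)H_l\Big)\sqrt Y.$$

Identify the upper half-plane with the unit disk through $\zeta=(1+it)/(1-it)$. Thus $t=i$ is the center, and $t=\tan(\vartheta/2)$ for $\zeta=e^{i\vartheta}$.

Set $r=\lceil(e^g/\nu_L)^2\rceil$ and $m=2r$. Identify $y\in\mathbb C^m\otimes\mathbb C^k$ with the function $y(\zeta)=\sum_{j=0}^{m-1}y_j\zeta^{-j}$ on the circle. Define a CP map $\Phi$ by

$$\langle y,\Phi(\tau)y'\rangle=\int\big\langle y(\zeta),\mathcal M_t(\tau)\,y'(\zeta)\big\rangle\frac{d\vartheta}{2\pi}.\tag{17}$$

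On $\mathcal K$, the matrix $G=\Phi(\sigma)$ lies between $I/(2\kappa)$ and $2\kappa I$. The evidence is the pure state $v\otimes x$, where $v(\zeta)=r^{-1/2}\sum_{j=r}^{2r-1}\zeta^{-j}$. Neither $\Phi$ nor the evidence depends on $\sigma$.

*Step 2: Factorization of the symbol.* For $|b|\le1/2$, put $u(s)=\ln(1+b\,a_l(s))$ and

$$A_l(t;b)=\exp\Big[\frac1{2\pi i}\int_{\mathbb R}\frac{u(s)}{s-t}\,ds\Big],\qquad\operatorname{Im}t>0.$$

Since $u$ is Lipschitz with compact support, $A_l$ extends continuously to the closed disk. The real part of the exponent is half the Poisson integral of $u$. Hence $|A_l^{\pm1}|\le\sqrt2$ everywhere, and $|A_l|^2=1+b\,a_l$ on the real line. Since $a_l$ is odd, $A_l(0;b)=e^{-i\phi_T(b)}$.

For $|t|\ge\nu_{l-1}$, we have $1/|s-t|=\mathcal O(1/\nu_{l-1})$ on the support of $u$. For $|t|\le\nu_l$, we have $|(s-t)^{-1}-s^{-1}|=\mathcal O(\nu_l/s^2)$ there. Integration gives

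$$A_l(t;b)=\begin{cases}1+\mathcal O(e^{-g}),&|t|\ge\nu_{l-1},\\ e^{-i\phi_T(b)}+\mathcal O(e^{-g}),&|t|\le\nu_l.\end{cases}\tag{18}$$

These estimates are uniform in $b$, so they hold in operator norm when $b$ is replaced by $H_l$. Define

$$A(t)=A_1(t;H_1)\cdots A_L(t;H_L).$$

At each $t$, all factors except at most one are within $\mathcal O(e^{-g})$ of a unitary. All partial products and their inverses therefore have norm $\mathcal O(1)$.

For $\nu_l\le|t|\le\nu_{l-1}$, the factors to the left of $A_l$ are nearly unitary, and those to its right are nearly $I$. Together with Eq. (18), this shows that

$$\begin{aligned}A^\dagger A&=I+\textstyle\sum_la_lH_l+\mathcal O(\epsilon_1)&&(t\in\mathbb R),\\ A^{-1}&=I+\mathcal O(\epsilon_1)&&(t=i),\\ A^{-1}&=U+\mathcal O(\epsilon_1)&&(|t|\le\nu_L).\end{aligned}\tag{19}$$

*Step 3: Polynomial approximation.* The function $u$ is supported in $[-1,1]$ and has $|u'|\le1/\nu_L$. The Hilbert transform is an isometry of $L^2$. On the real line, the derivative of the exponent of $A_l$ therefore has $L^2$ norm $\mathcal O(1/\nu_L)$. For $|t|\ge2$, the exponent is analytic in $1/t$ with bounded derivative.

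By the Cauchy–Schwarz inequality and telescoping, $A^{-1}$ is Hölder continuous in $\vartheta$, with exponent $1/2$ and constant $\mathcal O(L/\nu_L)$. Its $r$th Fejér mean $P_0(\zeta)$ is a matrix polynomial of degree less than $r$ with

$$\|P_0-A^{-1}\|=\mathcal O\big(L\nu_L^{-1}r^{-1/2}\big)=\mathcal O(\epsilon_1)$$

on the circle. The maximum principle extends this bound to the disk, so $P_0$ is invertible there.

Let $P=Y^{-1/2}P_0V$, where the constant unitary $V$ makes $P$ positive definite at $\zeta=0$. By the second line of Eq. (19), $V=I+\mathcal O(\epsilon_1)$. The other two lines give

$$\tilde w:=(PP^\dagger)^{-1}=w+\mathcal O(\epsilon_1),\qquad P=Y^{-1/2}U+\mathcal O(\epsilon_1)\ \ \text{for }|t|\le\nu_L.\tag{20}$$

*Step 4: The Cholesky factor.* Define $\tilde G$ by Eq. (17) with $\tilde w$ in place of $\mathcal M_t(\tau)$. Then $\|G-\tilde G\|=\mathcal O(\epsilon_1)$.

The $j$th block column of $\tilde R^{-1}$ is characterized by block Gram–Schmidt orthogonalization. It is supported on indices at most $j$, is $\tilde G$-orthogonal to all lower indices, is $\tilde G$-orthonormal, and has a positive definite $j$th block.

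For $j\ge r$, the function $\zeta^{-j}P(\zeta)$ has these four properties. Orthonormality follows from $P^\dagger\tilde wP=I$. Orthogonality holds because $\tilde wP=(P^{-1})^\dagger$ contains only nonpositive powers of $\zeta$. Hence $\tilde R^{-1}(v\otimes x)$ is the function $v(\zeta)P(\zeta)x$.

The density $|v|^2$ is the Fejér kernel, whose mass outside $|t|\le\nu_L$ is $\mathcal O(1/(r\nu_L))=\mathcal O(e^{-2g})$. By Eqs. (13) and (20), the function $y=R^{-1}(v\otimes x)$ is within $\mathcal O(\epsilon_1\ln(2mk))$ in $L^2$ of

$$y_0=v\,\mathbf 1_{|t|\le\nu_L}\,Y^{-1/2}Ux.$$

*Step 5: The posterior.* The limit in Eq. (12) equals

$$\int\sqrt\sigma\,\mathcal M_t^\dagger\big[|y(\zeta)\rangle\langle y(\zeta)|\big]\sqrt\sigma\,\frac{d\vartheta}{2\pi}.$$

Each map $Z\mapsto\sqrt\sigma\mathcal M_t^\dagger[Z]\sqrt\sigma$ is CP and increases the trace norm by a factor of at most $\|w(t)\|\le2\kappa$. Replacing $y$ by $y_0$ thus changes the integral by $\mathcal O(\epsilon_1\ln(2mk))$. On the support of $y_0$ we have $\mathcal M_t=\mathcal N$, so the new integral is

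$$\big(1-\mathcal O(e^{-2g})\big)\,\mathcal R_{\sigma,\mathcal N}\big(U|x\rangle\langle x|U^\dagger\big).$$

Since $\ln m=\mathcal O(L(T+g))$, the total error is $\mathcal O\big(ge^{-g}L^2(2+T+\ln k)\big)$. It is at most $\epsilon/2$ when $g$ is a sufficiently large constant times $\ln[L(2+T+\ln k)/\epsilon]$. Choose $\lambda$ so that the error in Eq. (12) is at most $\epsilon/2$ on $\mathcal K$, and apply Eq. (3). The result has $n=mk+1$, which gives Eq. (16). ∎

### Proof of Theorem 1

The maps in the theorem are continuous and do not enlarge supports. Both properties pass to uniform limits.

For the converse, fix $\eta>0$ and define a CP map with output space $\mathbb C^2\oplus(\mathbb C^d\otimes\mathbb C^d)$ by

$$\mathcal N(\tau)=(\operatorname{Tr}\tau)\,I_2\oplus\big[(\tau+\eta\operatorname{Tr}[\tau]\,I)\otimes I\big].$$

Put $Y=\mathcal N(\sigma)$. Call $H(\sigma)=Y^{-1/2}B(\sigma)Y^{-1/2}$ *elementary* if $B$ is a linear map that preserves Hermiticity. Let $\mathcal G$ be the uniform closure of the group generated by the functions $e^{iH}$ with $H$ elementary.

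*Every element of $\mathcal G$ can be applied to the evidence.* The Choi matrix of $\mathcal N$ is positive definite. Given $B_1,\dots,B_L$, the maps $\mathcal N_l^\pm=\mathcal N\pm\pi B_l/T$ are therefore CP for large $T$. By Eq. (15), $\phi_T(\pi H/T)\to H$ uniformly for each elementary $H$. Lemma 8 with $\mathcal K=\mathcal S$ now shows that

$$\sigma\mapsto\mathcal R_{\sigma,\mathcal N}\big(U(\sigma)|x\rangle\langle x|U(\sigma)^\dagger\big)\tag{21}$$

is a uniform limit of Petz updates for every finite product $U$ of generators. This extends to all $U\in\mathcal G$, because $\mathcal R_{\sigma,\mathcal N}$ contracts the trace norm.

*The group $\mathcal G$ prepares any continuous purification.* We use commutators to generate polynomials, an idea from ensemble control [19]. Let $\mathfrak h$ be the set of continuous Hermitian functions $H$ such that $e^{isH}\in\mathcal G$ for all real $s$. The Trotter and commutator product formulas converge uniformly on $\mathcal S$. Hence $\mathfrak h$ is a uniformly closed real vector space, closed under $i[\cdot,\cdot]$.

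Consider the real continuous functions $p$ for which $p\mathsf x\oplus0$, $p\mathsf y\oplus0$, and $p\mathsf z\oplus0$ all lie in $\mathfrak h$. They include the affine functions, since $Y=I$ on the first block. By the Pauli commutation relations, they form a closed algebra. The Stone–Weierstrass theorem shows that they include every real continuous function.

Let $x$ be the $+1$ eigenvector of $\mathsf z$ in the first block. For $w$ in the second block, write $H[w]=|w\rangle\langle x|+|x\rangle\langle w|$. If $w$ is constant, then $H[Y^{-1/2}w]$ is elementary, and

$$i\big[\,p\mathsf z\oplus0,\ H[Y^{-1/2}w]\,\big]=H[-ip\,Y^{-1/2}w].$$

Summing over a real basis of vectors $w$ shows that $H[\psi]\in\mathfrak h$ for every continuous $\psi:\mathcal S\to\mathbb C^d\otimes\mathbb C^d$. Choose the purification

$$\psi(\sigma)=\big(\sqrt{F(\sigma)}\otimes I\big)\sum_j|jj\rangle.$$

Then $U=e^{i\pi H[\psi]/2}$ lies in $\mathcal G$, and $Ux=i\psi$.

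*Removal of $\eta$.* With this $U$, Eq. (21) becomes $MF(\sigma)M+q_\eta(\sigma)\,\sigma$, where

$$M=\sqrt\sigma\,(\sigma+\eta)^{-1/2},\qquad q_\eta(\sigma)=\operatorname{Tr}\big[F(\sigma)(I-M^2)\big].$$

Since $(I-M)^2\le I-M^2$, the Cauchy–Schwarz inequality bounds the trace-norm distance from $F(\sigma)$ by $2\sqrt{q_\eta}+q_\eta$. The functions $q_\eta$ are continuous. By the support condition, they decrease pointwise to zero as $\eta\downarrow0$. Dini's theorem makes this convergence uniform.

Finally, each diagonal block of $\Phi(\tau)$ in Eq. (17) equals $\mathcal N(\tau)$ here, because the $a_l$ are odd. Since $\mathcal N$ is injective, so is the channel. Mixing $X$ with a small amount of $I/n$ makes it full rank and changes the posterior by a uniformly small amount. ∎

### Proof of Theorem 3

*Lower bound.* Index matrices by $z\in f^{-1}(0)$ and $z'\in f^{-1}(1)$, and put $(\Delta_i)_{zz'}=\mathbf 1[z_i\ne z'_i]$. The general adversary bound [9] is

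$$\operatorname{Adv}(f)=\max\{\|\Gamma\|:\ \Gamma\text{ real},\ \|\Gamma\circ\Delta_i\|\le1\text{ for all }i\}.$$

Reichardt [10] proved that $Q(f)\le C\operatorname{Adv}(f)$ for every partial Boolean function, with a universal constant $C$. Fix an optimal $\Gamma$. We follow the Gram-matrix form of the adversary argument [9,11], with Eq. (8) replacing the sum over the steps of an algorithm.

Suppose that $(\mathcal E,X)$ retrodicts $f$. Let $x$ purify $X$, and put $G_{zz'}=\langle W_zx,W_{z'}x\rangle$, suppressing identities on auxiliary systems.

First we use correctness. Let $\Pi=|0\rangle\langle0|\otimes I$. Then $\|\Pi W_zx\|^2\ge2/3$ and $\|\Pi W_{z'}x\|^2\le1/3$. The vectors

$$(2^{-1/4}\Pi+2^{1/4}\Pi^\perp)W_zx,\qquad(2^{1/4}\Pi+2^{-1/4}\Pi^\perp)W_{z'}x$$

have inner product $G_{zz'}$ and squared norms at most $2\sqrt2/3$. Thus $\gamma_2(G)\le2\sqrt2/3$, and

$$\|\Gamma-\Gamma\circ G\|\ge\Big(1-\frac{2\sqrt2}3\Big)\operatorname{Adv}(f).\tag{22}$$

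Next we bound the same quantity by the output size. With $Y_*=\mathcal E(I/d)$, we have $\frac12Y_*\le Y_z\le\frac32Y_*$ for every string $z$. The logarithm of the $j$th largest eigenvalue of $\sqrt{Y_z}$ therefore stays in a fixed interval of length $\frac12\ln3<1$. All these logarithms, over all strings, meet at most $2n$ unit intervals.

By Lemma 6, each kernel in Eq. (8) has a single factorization valid for all pairs $z,z'$, with $\gamma:=(1+\mu_{2n})/2$. In Eq. (9), the operator $\Xi_z$ then depends only on $z$, and $\Xi'_{z'}$ only on $z'$.

Let $\Pi_i$ project onto the span of $|i,\pm\rangle$. If $z_i\ne z'_i$, then $z_i$ determines $z'_i$. Each of $S_zS_{z'}^{-1}-I$ and $S_z^{-1}S_{z'}-I$ therefore has the form

$$\sum_i(\Delta_i)_{zz'}\,C_{z,i},\qquad\|C_{z,i}\|\le\sqrt{\frac{1+\delta}{1-\delta}}-1\le2\delta,$$

where $C_{z,i}$ is Hermitian, supported on $\Pi_i$, and independent of $z'$. Equations (8) and (9) now write $1-G_{zz'}$ as a sum of two terms of the form

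$$M_{zz'}=\sum_i(\Delta_i)_{zz'}\langle u_{z,i},v_{z',i}\rangle,\qquad u_{z,i}=C_{z,i}W_z\Xi_zx,\quad v_{z',i}=\Pi_iW_{z'}\Xi'_{z'}x.$$

The $\Pi_i$ are orthogonal, so $\sum_i\|u_{z,i}\|^2\le4\delta^2\gamma$ and $\sum_i\|v_{z',i}\|^2\le\gamma$. For unit vectors $a,b$, the constraints $\|\Gamma\circ\Delta_i\|\le1$ give

$$|\langle a,(\Gamma\circ M)b\rangle|\le\sum_i\Big(\sum_z|a_z|^2\|u_{z,i}\|^2\Big)^{1/2}\Big(\sum_{z'}|b_{z'}|^2\|v_{z',i}\|^2\Big)^{1/2}\le2\delta\gamma.$$

Adding the two terms and using Eq. (22), we obtain

$$\Big(1-\frac{2\sqrt2}3\Big)\operatorname{Adv}(f)\le2\delta\,(1+\mu_{2n}).\tag{23}$$

If $n=1$, the posterior equals the prior and does not retrodict $f$. For $n\ge2$, we have $1+\mu_{2n}=\mathcal O(\ln n)$. This proves the lower bound.

The logarithms of the eigenvalues also lie in one interval of length $\frac12\ln(3\kappa_*)$. Using this to count the unit intervals gives the condition-number bound stated in the discussion.

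*Upper bound.* Take an algorithm for $f$ with error at most $1/4$ and $L=\mathcal O(Q(f))$ phase queries. After moving its fixed unitaries to the end and absorbing them into the measurement, it prepares

$$Z_L(z)\cdots Z_1(z)\,x,\qquad Z_l(z)=P_{l,0}+\sum_{i=1}^Nz_iP_{l,i},$$

and measures two complementary projectors $M_0,M_1$. For each $l$, the $P_{l,i}$ are orthogonal projectors summing to $I$.

We may assume that the workspace has dimension $k\le2(N+1)^L$. To see this, let $\mathcal V_0=\mathbb Cx$ and $\mathcal V_l=\sum_iP_{l,i}\mathcal V_{l-1}$. These spaces are nested, and $\mathcal V_l$ is invariant under each $P_{l,i}$. Restrict to $M_0\mathcal V_L+M_1\mathcal V_L$, and redefine $Z_l$ as the identity on the orthogonal complement of $\mathcal V_l$. The outcome probabilities are unchanged.

Define the CP maps

$$\mathcal N(\tau)=d\,\big(\langle0|\tau|0\rangle M_0+\langle1|\tau|1\rangle M_1\big),$$

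$$\mathcal N_l^\pm(\tau)=d\,\Big((1\pm\delta)\langle0|\tau|0\rangle P_{l,0}+\sum_{i=1}^N\langle i,\pm|\tau|i,\pm\rangle P_{l,i}\Big).$$

On the priors (5), they take the values $I$ and $I\pm\delta Z_l(z)$. Lemma 8 therefore applies with $\kappa=1$ and $H_l=\delta Z_l(z)$.

By continuity and Eq. (15), some $T\le2+\pi^2/(2\delta)$ has $\phi_T(\delta)=\pi/2$. Since $Z_l^2=I$, each gate is exactly $e^{i\phi_T(H_l)}=iZ_l(z)$. It follows that

$$\mathcal R_{\sigma_z,\mathcal N}\big(U|x\rangle\langle x|U^\dagger\big)=\sum_{b=0,1}\|M_bZ_L(z)\cdots Z_1(z)x\|^2\,|b\rangle\langle b|.$$

With $\epsilon=1/12$, the pair supplied by Lemma 8 retrodicts $f$. Its channel reads only diagonal entries of the input, so it is classical-to-quantum. Since $L=\mathcal O(N)$, Eq. (16) gives

$$\ln n=\mathcal O\Big(L\Big[\ln(N+1)+\frac1\delta+\ln\frac N\delta\Big]\Big)=\mathcal O\Big(Q(f)\Big[\frac1\delta+\ln N\Big]\Big).\qquad∎$$

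### Proof of Theorem 4

For $0<a<1$, define the qubit states

$$\tau_\varphi=\frac{(I+aN_\varphi)^2}{2+2a^2},\qquad N_\varphi=\cos\varphi\,\mathsf z+\sin\varphi\,\mathsf x.$$

Their eigenvalue ratio is $(1+a)^2/(1-a)^2$. Choose $a$ and a basis $|0\rangle,|1\rangle$ of the range of $P$ so that $\rho=\tau_{2\pi/3}\oplus0$. Since $194>(2+\sqrt3)^4$, we have $a>\sqrt3/2$. Put $b=\sqrt3/(2a)<1$ and $s=(1-b)/(1+b)$. Define an isometry $V:\mathbb C^2\to\mathbb C^3$ by

$$V|0\rangle=|0\rangle,\qquad V|1\rangle=s|1\rangle+\sqrt{1-s^2}\,|2\rangle.$$

Let $\sigma_\varphi=V\tau_\varphi V^\dagger$, so that $\mathcal E(\sigma_\varphi)>0$. The compression $PV$ is $\operatorname{diag}(1,s)\propto I+b\mathsf z$. Equation (1) therefore sends $\sigma_\varphi$ to $VW\tau_{2\pi/3}W^\dagger V^\dagger$, where $W$ is the unitary polar factor of

$$(I+aN_\varphi)(I+b\mathsf z)=(I+ab\,O_\varphi)+(aN_\varphi+b\mathsf z).\tag{24}$$

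Here $O_\varphi$ is the rotation of the plane by the angle $\varphi$.

The first bracket is a positive multiple of $O_\beta$, where $\beta=\arg(1+ab\,e^{i\varphi})$. The second is symmetric and traceless, and remains so after multiplication by a rotation. Multiplying Eq. (24) by $O_{-\beta}$ thus gives a symmetric matrix with positive trace and determinant. Hence $W=O_\beta$; this is the familiar Thomas–Wigner rotation.

Since $O_\beta N_\varphi O_{-\beta}=N_{\varphi+2\beta}$, the Petz update sends $\sigma_\varphi$ to $\sigma_{h(\varphi)}$, where

$$h(\varphi)=\frac{2\pi}3+2\arg\Big(1+\frac{\sqrt3}2e^{i\varphi}\Big).$$

The argument lies in $[-\pi/3,\pi/3]$, so $h$ maps $[0,4\pi/3]$ continuously into itself. On this interval, $\varphi\mapsto\sigma_\varphi$ is injective. Direct evaluation gives

$$h(0)=\frac{2\pi}3,\qquad h\Big(\frac{5\pi}6\Big)=\frac{4\pi}3,\qquad h\Big(\frac{7\pi}6\Big)=0.$$

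By the intermediate value theorem, there are $\varphi_1\in(5\pi/6,7\pi/6)$ with $h(\varphi_1)=7\pi/6$, and $\varphi_0\in(0,5\pi/6)$ with $h(\varphi_0)=\varphi_1$. Therefore

$$h^3(\varphi_0)<\varphi_0<h(\varphi_0)<h^2(\varphi_0).$$

By Theorem 1 of Li and Yorke [20], a continuous self-map of an interval with such a point has periodic points of every least period.

It remains to enter these cycles from the interior. Since $X$ is supported on $P$, the update depends on the prior only through $\sqrt\sigma P$, up to scale. The prior proportional to $(\sqrt{\sigma_\varphi}+P^\perp)^2$ thus has the same successor as $\sigma_\varphi$. It has full rank, because the kernel of $\sigma_\varphi$ is spanned by $\sqrt{1-s^2}\,|1\rangle-s|2\rangle$, which does not lie in the range of $P$. ∎
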